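# Subgroup Means and the Limits of Prediction with Limited Selectivity

Claude

*Autonomous unpublished manuscript*

## Abstract

A forecaster who picks its own prediction window can predict the mean of an arbitrary bounded sequence of length $n$ with squared error $\Theta(1/\log n)$. Liu and Qiao showed that this rate survives severe limits on when the window may start: $\sqrt n$ evenly spaced starting times are enough. We show that this robustness does not extend to subgroup means. If the data fall into $d\ge2$ groups and the starting times are $B$ steps apart, the optimal error is
$$\Theta\left((\log n)^{-1/d}+(\log B/\log n)^{1/(d-1)}\right),$$
with constants independent of $d$. Thus two groups force constant error when there are $\sqrt n$ evenly spaced starting times, and $\log\log n$ groups do so even under full selectivity. For an arbitrary set of starting times, we give polynomially related upper and lower bounds in terms of a single sparsity exponent.

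## 1 Introduction

A *selective* forecaster watches a sequence in $[0,1]^n$, stops once, and predicts the average over a future window whose length it chooses. Without any assumption on the sequence, the optimal squared error is $\Theta(1/\log n)$ [Dru13, QV19]. In the model of Prediction with Limited Selectivity (PLS) of Liu and Qiao [LQ25], the forecaster may stop only at prescribed times. They proved that this restriction is often cheap: $n^{\Omega(1)}$ evenly spaced or uniformly random stopping times cost only a constant factor. They also noted that their bounds extend to the other classes of statistics in [QV19]. Is limited selectivity this cheap for every statistic that can be predicted at all?

We show that it is not, already for averages broken down by group. Suppose that each observation carries a label, such as the region of a patient or the true class of a test example. We want to predict the average within each group over one common window. A group average is a ratio of two ordinary averages, but small additive errors in those say little about the ratio when the group is rare. In effect each group has its own clock, and a window that suits one clock may not suit another.

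Our contributions are the following.

- We find the optimal error for evenly spaced stopping times, up to an absolute constant, for every horizon, spacing and number of groups.
- We bound the optimal error of every instance in terms of a *sparsity exponent*. This determines exactly which infinite sets of stopping times allow vanishing error.
- We obtain matching bounds for random stopping times, for each fixed number of groups.

### 1.1 Problem Formulation

**Definition 1 (PLS with $d$ groups).** An instance is a horizon $n\ge2$ and a nonempty set $\mathcal T\subseteq\{0,\dots,n-1\}$, both known to the forecaster. Nature fixes values $x\in[0,1]^n$ and a partition of $[n]$ into groups $G_1,\dots,G_d$, some possibly empty. Step $t$ reveals $x_t$ and the group of $t$.

At one time $t\in\mathcal T$ of its choice, the forecaster names a *window* $W=\{t+1,\dots,t+w\}\subseteq[n]$ with $w\ge1$, and predictions $\hat\mu_1,\dots,\hat\mu_d\in[0,1]$. Writing $\mu_i(W)$ for the average of $x$ over $W\cap G_i$, its error is
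$$\max_{i:\,W\cap G_i\ne\emptyset}\big(\hat\mu_i-\mu_i(W)\big)^2 .$$

As in [LQ25], stopping times $t_1<\dots<t_m$ are encoded by the *block lengths* $\mathcal L=(l_1,\dots,l_m)$, where $l_i=t_{i+1}-t_i$ and $t_{m+1}=n$. We write $\mathrm{OPT}_d(\mathcal L)$ for the infimum, over randomized forecasters, of the worst-case expected error.

The case $d=1$ is the model of Liu and Qiao, who proved
$$\Omega\big(\max\{1/\widetilde U^2,\ 1/\log m\}\big)\le \mathrm{OPT}_1(\mathcal L)\le O(1/\log\widetilde U),\qquad \widetilde U:=\max_{i\le j}\frac{l_i+\dots+l_j}{\max\{l_i,\dots,l_j\}} .$$
Throughout, $\log$ has base 2 and intervals are sets of consecutive integers. All hidden constants are absolute, so they do not depend on $d$.

### 1.2 Our Results

**The sparsity exponent.** The approximate uniformity $\widetilde U$ does not change when all blocks are stretched by the same factor. With two groups, long blocks leave room for the group proportions to vary, so absolute lengths matter.

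**Definition 2.** The *sparsity exponent* of $\mathcal L$ is
$$\sigma(\mathcal L):=\min_{1\le i\le j\le m}\left(1-\frac{\log(j-i+1)}{\log\big(2(l_i+\dots+l_j)\big)}\right)\in(0,1].$$

Equivalently, it is the largest $\sigma$ such that any $k$ consecutive blocks of total length $S$ satisfy $k\le(2S)^{1-\sigma}$. When all blocks have length $B$ and $n=mB$, it equals $\log(2B)/\log(2n)$.

**Instance-dependent error bounds.** Our first result shows that subgroup means can be predicted, although the forecaster does not know the future labels.

**Theorem 1.** *Let $d\ge2$. If $\mathcal L$ contains $k\ge2$ consecutive blocks with average length $\bar l$ and minimum length $l_{\min}$, then*
$$\mathrm{OPT}_d(\mathcal L)=O\left(\Big(\frac{\log(2\bar l/l_{\min})}{\log k}\Big)^{1/d}+\Big(\frac{\log(2\bar l)}{\log k}\Big)^{1/(d-1)}\right).$$
*In particular, $\mathrm{OPT}_d(\mathcal L)=O(\sigma(\mathcal L)^{1/d})$ for every $\mathcal L$.*

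The proof rests on a dichotomy. If no group is ever very rare, a random dyadic window works. Otherwise some long stretch contains fewer groups, and the forecaster can wait for it.

Our main result consists of two lower bounds.

**Theorem 2.** *Let $d\ge2$ and let $\mathcal L$ be any instance.*

1. *$\mathrm{OPT}_d(\mathcal L)=\Omega(\sigma(\mathcal L))$.*
2. *If $L\ge2$ and every $L$ consecutive integers include at most $Q$ stopping times, then*
$$\mathrm{OPT}_d(\mathcal L)=\Omega\left(\frac1{\log(2Q)+(\log n/\log L)^{1/(d-1)}}\right).$$

*Both bounds hold for binary values, even if the groups are announced in advance.*

The hard labeling interleaves two Cantor-like constructions, each placed in the holes of the other. The windows that escape one construction are made hard by the other, through a different group.

For equal blocks the two theorems match.

**Corollary 3.** *Let $d\ge2$, and let $\mathcal L$ consist of $m$ blocks of length $B$, with $n=mB$. Then*
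$$\mathrm{OPT}_d(\mathcal L)=\Theta\left(\Big(\frac1{\log n}\Big)^{1/d}+\Big(\frac{\log B}{\log n}\Big)^{1/(d-1)}\right).$$

This has three consequences.

- For $B=m=\sqrt n$, we have $\widetilde U=\sqrt n$ and $\mathrm{OPT}_1=\Theta(1/\log n)$, yet $\mathrm{OPT}_2=\Omega(1)$. So no function of $\widetilde U$ that tends to zero bounds the error for two groups.
- Under full selectivity ($B=1$), the error is $\Theta((\log n)^{-1/d})$, which vanishes exactly when $d=o(\log\log n)$. In contrast, $d$ sequences that are all observed at every step can be predicted with error $O(d/\log n)$, by summing the bound of [Dru13].
- For $d=2$, both ends of $\Omega(\sigma)\le\mathrm{OPT}_2\le O(\sqrt\sigma)$ are attained. The lower end is attained when $\log B\ge\sqrt{\log n}$, and the upper end when $B=1$.

The bounds also identify the schedules on which subgroup means are predictable. The *counting dimension* [LM14] of a set $\mathcal T$ of integers is $\limsup_{L\to\infty}\max_{|I|=L}\frac{\log|\mathcal T\cap I|}{\log L}$, where $I$ ranges over intervals.

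**Corollary 4.** *Fix $d\ge2$ and an infinite set $\mathcal T$ of nonnegative integers. The optimal error on $\mathcal T\cap\{0,\dots,n-1\}$ tends to zero as $n\to\infty$ if and only if $\mathcal T$ has counting dimension $1$.*

For example, stopping at primes is enough, and stopping at perfect squares is not. For a single mean, the squares give error $O(1/\log n)$ by [LQ25].

**An average-case analysis.** Random stopping times behave like evenly spaced ones.

**Theorem 5.** *Let $d\ge2$ and $n^{-1/2}\le p\le1$. Include each of $0,\dots,n-1$ in $\mathcal T$ independently with probability $p$. With probability $1-O(1/n)$,*
$$\Omega(\Phi/d)\le\mathrm{OPT}_d\le O(\Phi),\qquad\text{where }\ \Phi=\Big(\frac1{\log n}\Big)^{1/d}+\Big(\frac{\log(1/p)}{\log n}\Big)^{1/(d-1)}.$$

**A scalar statistic.** The hardness does not come from asking for several numbers. Define the *balanced average* of $W$ as the unweighted mean of $\mu_i(W)$ over the groups that meet $W$. If the groups are classes and $x_t$ records whether a classifier is correct, this is the balanced accuracy.

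**Corollary 6.** *For predicting the balanced average under squared error, all upper bounds above hold unchanged. All lower bounds hold after division by $d^2$.*

The corollaries are proved in Appendix A.

### 1.3 Related Work

The closest work is [LQ25]. Its Cantor-set instance and its ternary decomposition of the blocks are the starting points of our construction. We do not address the gap between its bounds for $d=1$.

Drucker [Dru13] introduced selective mean prediction and the random dyadic window that we use as a subroutine. Our waiting rule is in the spirit of his high-confidence bit prediction. Qiao and Valiant [QV19] proved the matching lower bound for one mean, using a random process on a tree, and treated smooth and concatenation-concave statistics. Related multiscale arguments appear in [FKT17, QV21]. To our knowledge, no vanishing upper bound was known for subgroup means, and no lower bound beyond those for a single mean.

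Subgroup guarantees [BL20] and prescribed update times [QW26] have both been studied for regret. There the learner acts in every round and is compared with a benchmark class.

Three of our tools are classical. The load in Definition 4 is a Carleson packing constant; see [Vas26] for the relation between such conditions and porous sets. Telescoping the logarithm of a density is standard in the theory of $A_\infty$ weights [FKP91, Buc93]. The random signs in Lemma 11 form a broadcast process on a tree [EKPS00].

## 2 Instance-Dependent Upper Bounds

Let $H=\lfloor\log k\rfloor$, and build a complete binary tree whose leaves are the first $2^H$ of the $k$ blocks. We identify a node $v$ with its set of timesteps. Its height is $\mathrm{ht}(v)$, and its average block length is $\mathrm{avg}(v)=|v|/2^{\mathrm{ht}(v)}$. The root has $\mathrm{avg}\le2\bar l$.

Set
$$B_j=2\bar l\cdot16^{d-j}\ \ (0\le j\le d),\qquad \alpha=\lceil\log(B_0/l_{\min})\rceil,\qquad\beta=\lceil\log B_0\rceil,\qquad\rho=\lceil2\log H\rceil+3,$$
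$$K=\left\lfloor\min\left\{\Big(\frac H{3\alpha}\Big)^{1/d},\Big(\frac H{3\beta}\Big)^{1/(d-1)},\Big(\frac H{3\rho}\Big)^{1/(d-1)}\right\}\right\rfloor .$$
We assume $K\ge4$ and aim for error $O(1/K)$. The case $K<4$ is treated at the end of the section.

With $S=K\alpha+\beta+\rho$, define the heights
$$g_0=0,\qquad g_1=K\alpha+\rho,\qquad g_j=K^{j-1}S\ \ (2\le j\le d),\qquad h_j=g_j-\rho\ \ (1\le j\le d).$$
The choice of $K$ gives $g_d\le H$. Moreover,
$$h_1-g_0=K\alpha,\qquad h_j-g_{j-1}\ge K^{j-1}S/2\quad(j\ge2).\tag{1}$$

**Definition 3.** Let $j\in[d]$.

- A node is *$j$-simple* if it has height $g_j$, has $\mathrm{avg}\le B_j$, and meets at most $j$ groups.
- A *level-$j$ candidate* is a node of height $h_j$ with $\mathrm{avg}\le2B_j$.
- A level-$j$ candidate is *regular* if it meets at most $j$ groups and contains no $i$-simple node with $i<j$.

The candidates are known in advance. Whether a candidate is regular is known once it has been observed.

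### 2.1 Special Case: A Regular Candidate

Let $v$ be a level-$j$ candidate. Call a node $u$ in its subtree *usable* if every node on the path from $v$ to $u$, inclusive, has $\mathrm{avg}\le4B_j$. Along a uniformly random downward path, $\mathrm{avg}$ is a nonnegative martingale that starts at or below $2B_j$. By the maximal inequality, at least half of the nodes at each height are usable.

The subroutine $\mathsf{Predict}(v)$ has two steps.

1. Draw a uniform height in $\{g_{j-1}+1,\dots,h_j\}$ and a uniform node $u\subseteq v$ of that height. Repeat both draws until $u$ is usable.
2. Take the right child of $u$ as the window. For each group, predict its average on the left child, or $1/2$ if it is absent there.

**Proposition 7.** *If $v$ is regular, then $\mathsf{Predict}(v)$ has expected error $O(1/K)$.*

We first show that no group present in $v$ is too rare. Write $\theta_i(z)=|G_i\cap z|/2^{\mathrm{ht}(z)}$, and let $\theta_{(1)}(z)\ge\theta_{(2)}(z)\ge\cdots$ be these numbers in sorted order.

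**Lemma 8.** *Let $v$ be a regular level-$j$ candidate. Let $z\subseteq v$ be a node with $\mathrm{ht}(z)\ge g_{j-1}$ and $\mathrm{avg}(z)\le8B_j$. Then*
$$\theta_{(1)}(z)\ge l_{\min}/j,\qquad \theta_{(i+1)}(z)\ge2^{-g_i}/(2j)\quad(1\le i<j).$$
*In particular, $z$ and $v$ meet the same $j$ groups.*

*Proof.* The first bound holds because $z$ meets at most $j$ groups. For $1\le i<j$ we have $\mathrm{avg}(z)\le B_i/2$. So at least half of the $2^{\mathrm{ht}(z)-g_i}$ nodes of height $g_i$ in $z$ have $\mathrm{avg}\le B_i$. None of these is $i$-simple, so each contains a timestep outside the $i$ most frequent groups of $z$. These timesteps belong to at most $j$ groups, which gives the second bound. ∎

*Proof of Proposition 7.* For a node $z$ as in Lemma 8, define
$$\Psi(z)=\sum_{i:\,G_i\cap v\ne\emptyset}\left[\Big(\mu_i(z)-\frac12\Big)^2+2\ln\frac{B_0}{\theta_i(z)}\right].$$
We have $\Psi(z)\ge0$, since $\theta_i(z)\le\mathrm{avg}(z)\le B_0$. By Lemma 8,
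$$\Psi(z)\le\Psi_{\max}:=\frac j4+2\ln\frac{jB_0}{l_{\min}}+2\sum_{i=1}^{j-1}\ln\big(2jB_02^{g_i}\big).$$
For $j=1$ this is $O(\alpha)$. For $j\ge2$ it is $O(j\beta+\sum_{i<j}g_i)=O(K^{j-2}S)$, using $2j\le B_0$ and $K\ge4$. In both cases, (1) gives $\Psi_{\max}=O((h_j-g_{j-1})/K)$.

Let $u$ be usable, of height greater than $g_{j-1}$, with children $u_0$ and $u_1$. Both children have $\mathrm{avg}\le8B_j$, so Lemma 8 applies to them. Fix a group $i$ that meets $v$, and write
$$\theta_i(u_0)=(1+\tau)\theta_i(u),\qquad \mu_i(u_0)=\tfrac12+e+\tfrac{\Delta}2,\qquad\mu_i(u_1)=\tfrac12+e-\tfrac{\Delta}2 .$$
Here $|\tau|<1$, $|e|\le1/2$ and $|\Delta|\le1$. It follows that $\theta_i(u_1)=(1-\tau)\theta_i(u)$ and $\mu_i(u)=\frac12+e+\tau\Delta/2$. So group $i$ contributes to $\frac12(\Psi(u_0)+\Psi(u_1))-\Psi(u)$ the amount
$$\frac{\Delta^2}4-e\tau\Delta-\frac{\tau^2\Delta^2}4-\ln(1-\tau^2)\ \ge\ \frac{\Delta^2}4-\Big(\frac{\Delta^2}8+\frac{\tau^2}2\Big)-\frac{\tau^2}4+\tau^2\ \ge\ \frac{\Delta^2}8 .$$
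Hence the error at $u$ is at most 8 times the expected increase of $\Psi$ in one random step down from $u$.

Walk down from $v$ at random, and stop at height $g_{j-1}$ or at the first unusable node. By telescoping, the errors at the nodes visited before the final one have expected sum at most $8\Psi_{\max}$. Conditioning on usability costs at most a factor of 2. So the expected error of $\mathsf{Predict}(v)$ is at most $16\Psi_{\max}/(h_j-g_{j-1})=O(1/K)$. ∎

### 2.2 The General Case

The forecaster must select a regular candidate before seeing it. This is possible because some regular candidates form a long run. Let $R=2^{\rho-1}\ge4H^2$.

**Lemma 9.** *For every partition into groups, there are a level $j$ and $R$ consecutive level-$j$ candidates that are all regular.*

*Proof.* Some node of height $g_d$ has $\mathrm{avg}\le B_d$, and this node is $d$-simple. Let $j$ be the least index for which a $j$-simple node exists. At least half of the $2^\rho$ descendants of such a node at height $h_j$ are candidates. They are consecutive among the level-$j$ candidates, and they are regular by the minimality of $j$. ∎

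For a candidate $v$, let $r(v)$ be the length of the run of regular candidates of the same level that immediately precedes $v$. With $\eta=1/H$, give $v$ the *stake*
$$s(v)=(1+\eta)^{r(v)-(R-1)} .$$
Order all candidates by starting time, breaking ties by level. Draw $\zeta$ uniformly from $(0,1]$, and select the first candidate at which the cumulative stake reaches $\zeta$.

Each stake is known when its candidate starts, so this rule runs online. By Lemma 9 some stake is at least 1, so the rule always selects a candidate.

**Lemma 10.** *The selected candidate is irregular with probability at most $2/H$.*

*Proof.* Let $\mathcal P$ be the set of candidates whose predecessors in the order have total stake less than 1. Only a candidate $v\in\mathcal P$ can be selected, and it is selected with probability at most $s(v)$.

Put $s_0=(1+\eta)^{-(R-1)}\le2^{-3H}$. The run that precedes $v$ has stakes $s_0,s_0(1+\eta),\dots,s_0(1+\eta)^{r(v)-1}$. Therefore
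$$s(v)=s_0+\eta\cdot(\text{total stake of that run}).$$
The runs that precede different irregular candidates in $\mathcal P$ are disjoint. They all come before the last member of $\mathcal P$, so their total stake is less than 1. There are at most $2^{H+1}$ candidates. Hence the probability is at most $2^{H+1}s_0+\eta\le2/H$. ∎

*Proof of Theorem 1.* If $K\ge4$, select a candidate $v$ as above and run $\mathsf{Predict}(v)$. By Proposition 7 and Lemma 10, the error is $O(1/K)+2/H=O(1/K)$. If $K<4$, use the trivial bound 1. In both cases,
$$\mathrm{OPT}_d=O\big((\alpha/H)^{1/d}+(\beta/H)^{1/(d-1)}+(\rho/H)^{1/(d-1)}\big).$$
We have $\alpha\le6d\log(2\bar l/l_{\min})$, $\beta\le6d\log(2\bar l)$ and $(6d)^{1/(d-1)}=O(1)$. For $y\ge1$, the inequality $\log(2y)\le2d\,y^{1/d}$ gives
$$\big(\log(2y)/y\big)^{1/(d-1)}\le4y^{-1/d}.\tag{2}$$
So the third term is $O(H^{-1/d})$, which the first term absorbs. This proves the first claim.

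For the second claim, we may assume $\sigma=\sigma(\mathcal L)\le1/2$. The blocks that attain the minimum in Definition 2 then satisfy $k\ge2$ and $\log(2\bar l)/\log k=\sigma/(1-\sigma)\le2\sigma\le1$. Both terms of the first claim are therefore $O(\sigma^{1/d})$. ∎

## 3 Instance-Dependent Lower Bounds

### 3.1 Lower Bound in Terms of Load

We first reduce the problem to a combinatorial property of the labels. For $G\subseteq[n]$, a *$G$-segment* is a nonempty set of consecutive elements of $G$.

**Definition 4.** A set $G$ *guards* a collection $\mathcal W$ of intervals with *load* $\Lambda\ge1$ and *share* $\gamma$ if there is a family $\mathcal F$ of $G$-segments such that:

1. every $W\in\mathcal W$ contains some $J\in\mathcal F$ with $|J|\ge\gamma|W\cap G|$;
2. every $G$-segment $I$ satisfies $\sum_{J\in\mathcal F,\,J\subseteq I}|J|\le\Lambda|I|$.

The share is $1/6$ unless stated otherwise. If $G$ guards two collections, it guards their union with the sum of the loads.

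**Lemma 11.** *Suppose that the windows of an instance can be split into $\mathcal W_1,\dots,\mathcal W_d$ so that group $G_i$ guards $\mathcal W_i$ with load $\Lambda$ and share $\gamma$. Then there is a distribution on $x\in\{0,1\}^n$ against which every forecaster has expected error $\Omega(\gamma^2/\Lambda)$.*

*Proof.* We generate the values independently for each group $G$. Let $\mathcal F$ be its family, and number the elements of $G$ in order. For $J\in\mathcal F$, let $D(J)$ be a longest dyadic interval of this numbering inside $J$, so that $|D(J)|>|J|/4$. Let $\mathcal D=\{D(J):J\in\mathcal F\}$.

If $D(J)\subseteq D_0$, then $J$ extends beyond $D_0$ by at most $3|D_0|$ elements on each side. Hence
$$\sum_{D\in\mathcal D,\,D\subseteq D_0}|D|\le7\Lambda|D_0|\qquad\text{for every }D_0\in\mathcal D.\tag{3}$$
Draw independent signs $\xi_D$ for $D\in\mathcal D$, each equal to $-1$ with probability $\delta=1/(28\Lambda)$. For $s\in G$, set $x_s=\frac12\big(1+\prod_{D\ni s}\xi_D\big)$.

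Fix $W\in\mathcal W_i$ and put $G=G_i$. Choose $D_0\in\mathcal D$ inside $W$ with $|D_0|\ge\gamma|W\cap G|/4$. Condition on the forecaster's coins and on all signs, of all groups, except the $\xi_D$ with $D\subseteq D_0$. This fixes every value outside $D_0$. It therefore fixes whether the forecaster selects $W$ and, if so, what it predicts. Under this conditioning,
$$\mu_i(W)=\text{constant}\pm\frac{\xi_{D_0}Y}{2|W\cap G|},\qquad Y=\sum_{s\in D_0}\ \prod_{D:\ s\in D\subsetneq D_0}\xi_D .$$

By (3) and the inequality $(1-2\delta)^r\ge1-2\delta r$, we have $\mathbb E Y\ge|D_0|-14\delta\Lambda|D_0|=|D_0|/2$. Since $Y$ is independent of $\xi_{D_0}$,
$$\mathrm{Var}(\xi_{D_0}Y)\ge\mathrm{Var}(\xi_{D_0})(\mathbb EY)^2\ge\delta(1-\delta)|D_0|^2 .$$
So $\mu_i(W)$ has conditional variance at least $\delta(1-\delta)\gamma^2/64$. The expected error given that $W$ is selected is at least this large. Averaging over $W$ finishes the proof. ∎

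The next three lemmas produce guarded collections. They are proved in Appendix B.

**Lemma 12.** *Let $P\subseteq[n]$ and $Q\ge1$. Then $[n]$ guards the intervals that contain between $1$ and $Q$ elements of $P$, with load $O(\log(2Q))$.*

**Lemma 13.** *Consider a tree of nonempty intervals in which every internal node is partitioned into a left, a middle and a right child. Let $G\subseteq[n]$ and $\kappa,\Lambda\ge1$. Let $\mathcal S$ be a set of internal nodes such that for every $v\in\mathcal S$:*

- *the left and right children each contain at least $|G\cap v|/\kappa>0$ elements of $G$;*
- *$\sum_{u\in\mathcal S,\,u\subseteq v}|G\cap u|\le\Lambda|G\cap v|$.*

*Then $G$ guards, with load $O(\kappa\Lambda)$, the intervals that meet $G$ and whose smallest enclosing node is in $\mathcal S$.*

**Lemma 14.** *Let $G\subseteq V$ contain at least one of every four consecutive elements of $V$. If $V$ guards $\mathcal W$ with load $\Lambda$, then $G$ guards $\{W\in\mathcal W:W\cap G\ne\emptyset\}$ with load $7\Lambda+1$ and share $1/42$.*

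### 3.2 Hard Labels via Tree Construction

Both parts of Theorem 2 come from the following proposition. We call the elements of $P$ *marks*.

**Proposition 15.** *Let $\sigma\in(0,1]$, and let $P\subseteq[n]$ satisfy $|P\cap I|\le3|I|^{1-\sigma}$ for every interval $I$. Then there are a set $F\subseteq[n]$ with $|F|\ge\sqrt n$ and a split of the subintervals of $[n]$ that meet $P$ into two collections, such that:*

1. *$[n]$ guards the first collection with load $O(1/\sigma)$;*
2. *$F$ guards the second collection with load $O(1/\sigma)$, and each interval in it contains at least four elements of $F$.*

Fix
$$\epsilon=\frac\sigma{100},\qquad M=\frac{10}\epsilon,\qquad\lambda=2^{-1-\epsilon},\qquad a=\frac1{1+\epsilon},\qquad c=(1+\epsilon)^2 .$$
We will use that $|P\cap I|\le3|I|^{1-7\epsilon}$, that $c(1-7\epsilon)\le1-4\epsilon$, and that $\epsilon^{-7\epsilon}\le3/2$.

**Definition 5 (Tree construction).** Every node is an interval and has a type, *dense* or *sparse*. The root $[n]$ is dense. The left and right children of a node have its type, and the middle child has the other type.

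- A dense node of length $\ell$ is a leaf if $\ell\le M$. Otherwise, its left and right children each have length $\lceil\lambda\ell\rceil$.
- A sparse node with $q$ marks is a leaf if $q\le M$. Otherwise, its middle child starts at its $\lceil q/2\rceil$-th mark and has length $\lceil\epsilon q^c\rceil$.

The set $F$ is the union of $P$ and all dense leaves.

We check that these splits are well defined. In a dense node, $1-2\lambda\in[\epsilon/2,\epsilon]$. So the middle child has length between 1 and $\epsilon\ell$, and the other two children have lengths in $[\ell/4,\ell/2]$.

In a sparse node, the middle child has length at most $2\epsilon q^c$. It thus contains at most $3(2\epsilon q^c)^{1-7\epsilon}\le9\epsilon q$ marks, and so it ends before the last mark of the node. The left and right children each have between $(1/2-9\epsilon)q$ and $q/2$ marks.

Intervals split by a dense node will be guarded by $[n]$, and intervals split by a sparse node will be guarded by $F$. The loads will not grow with the depth, for two reasons. Large dense descendants occupy little of the length of a sparse node, and large sparse descendants hold few of the elements of $F$ in a dense node.

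### 3.3 Structural Properties

Write $q(v)=|P\cap v|$ and $f(v)=|F\cap v|$. Lemma 13 requires bounds on
$$\Sigma_1(v)=\sum_{\text{internal dense }u\subseteq v}|u|\qquad\text{and}\qquad\Sigma_2(v)=\sum_{\text{internal sparse }u\subseteq v}f(u).$$

The *outer descendants* of $v$ in generation $k\ge0$ are the nodes reached from $v$ by $k$ left or right steps. The *holes* of $v$ are the middle children of its outer descendants. The holes and the leaves among the outer descendants together partition $v$.

We start with a crude estimate for sparse nodes. It gives a sharp estimate for dense nodes, which in turn gives a sharp estimate for sparse nodes.

**Lemma 16.** *If $v$ is sparse, then $f(v)=O(|v|^{1-4\epsilon})$, and both $\Sigma_1(v)$ and $\Sigma_2(v)$ are $O(|v|^{1-3\epsilon}/\epsilon)$.*

*Proof.* Let $q=q(v)$. Generation $k$ has at most $2^k$ nodes, each with at most $q2^{-k}$ marks. So for every $b\ge1+\epsilon$,
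$$\sum_{\text{outer descendants }u}q(u)^b\le q^b\sum_{k\ge0}2^{-k\epsilon}=O(q^b/\epsilon).\tag{4}$$
Taking $b=c$ shows that the holes of $v$ have total length $O(q^c)$. Every element of $F\cap v$ is a mark or lies in a hole, so $f(v)=O(q^c)$ as well. The hypothesis on $P$ gives $q^c=O(|v|^{1-4\epsilon})$.

A step down from a dense node at least halves the length. A step down from a sparse node at least halves the number of marks. So, within the subtree of $v$, each point lies in at most $1+\log|v|=O(|v|^\epsilon/\epsilon)$ internal nodes of each type.

All dense descendants of $v$ lie in its holes. Multiplying the overlap bound by the total length of the holes bounds $\Sigma_1(v)$. Multiplying it by $f(v)$ bounds $\Sigma_2(v)$. ∎

**Lemma 17.** *If $v$ is dense, then $|v|^a\le f(v)\le O(|v|^a)$. Moreover, $\Sigma_1(v)=O(|v|/\epsilon)$ and $\Sigma_2(v)=O(f(v)/\epsilon)$.*

*Proof.* Let $\ell=|v|$ and $y_k=\lambda^k\ell$, so that $2^ky_k^a=\ell^a$. The $2^k$ outer descendants in generation $k$ have a common length $\ell_k$. By induction, $y_k\le\ell_k\le y_k+2$. Let $k^*$ be the generation of the leaves. Since $\ell_0=y_0$ and $\ell_k\ge M/4$ for $1\le k\le k^*$,
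$$1\le y_k\le\ell_k\le2y_k\qquad(0\le k\le k^*).$$

Up to a factor between 1 and 2, these leaves have total length $2^{k^*}y_{k^*}=\ell^ay_{k^*}^{1-a}$. We have $1\le y_{k^*}^{1-a}\le M^\epsilon=O(1)$. So they contribute between $\ell^a$ and $O(\ell^a)$ elements to $F$.

For the holes, we use $1-3\epsilon-a\le-2\epsilon$ and $y_k\ge2^{k^*-k}$ to get
$$\sum_{\text{holes }z}|z|^{1-3\epsilon}\le\sum_{k<k^*}2^k(2\epsilon y_k)^{1-3\epsilon}\le O(\epsilon)\,\ell^a\sum_{k<k^*}y_k^{-2\epsilon}=O(\ell^a).$$
The holes are sparse, so Lemma 16 applies to them. Together they contribute $O(\ell^a)$ to $f(v)$, and $O(\ell^a/\epsilon)$ to each of $\Sigma_1(v)$ and $\Sigma_2(v)$.

Finally, the outer descendants contribute nothing to $\Sigma_2(v)$. They contribute at most $\sum_k2^k\ell_k\le2\ell\sum_k2^{-k\epsilon}=O(\ell/\epsilon)$ to $\Sigma_1(v)$. ∎

**Lemma 18.** *If $v$ is sparse, then $f(v)=\Theta(q(v)^{1+\epsilon})$ and $\Sigma_2(v)=O(f(v)/\epsilon)$.*

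*Proof.* Let $q=q(v)$. By Lemma 17, the middle child $z$ of an internal outer descendant $u$ satisfies
$$f(z)=\Theta\big((\epsilon q(u)^c)^a\big)=\Theta\big(\epsilon\, q(u)^{1+\epsilon}\big).\tag{5}$$
Together with (4), this gives $f(v)\le q+O(q^{1+\epsilon})=O(q^{1+\epsilon})$.

For the lower bound, suppose first that $q\le M4^{1/\epsilon}$. Then $q^\epsilon=O(1)$, and $f(v)\ge q$ suffices.

Otherwise, for every $0\le k\le1/\epsilon$, the outer descendants in generation $k$ have at least $(1/2-9\epsilon)^kq\ge4^{-k}q>M$ marks. So all $2^k$ of them exist and are internal. Each has $\Omega(2^{-k}q)$ marks, because $(1-18\epsilon)^k=\Omega(1)$. By (5), their middle children contain $\Omega(\epsilon q^{1+\epsilon})$ elements of $F$ in total. Summing over these generations gives $f(v)=\Omega(q^{1+\epsilon})$.

This estimate of $f$ holds for every sparse node. By (4), the outer descendants of $v$ therefore contribute $O(q^{1+\epsilon}/\epsilon)=O(f(v)/\epsilon)$ to $\Sigma_2(v)$. The holes are disjoint and dense, so by Lemma 17 they also contribute $O(f(v)/\epsilon)$. ∎

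*Proof of Proposition 15.* Lemma 17 at the root gives $|F|\ge n^a\ge\sqrt n$.

By Lemma 12, $[n]$ guards the intervals with between 1 and $M$ marks, with load $O(\log M)=O(1/\epsilon)$. Every other interval that meets $P$ has more than $M$ marks. It thus has at least four elements of $F$, and its smallest enclosing node is internal.

If that node is dense, apply Lemma 13 to $G=[n]$ and the internal dense nodes. We may take $\kappa=4$, and $\Lambda=O(1/\epsilon)$ by Lemma 17.

If that node is sparse, apply Lemma 13 to $G=F$ and the internal sparse nodes. The left and right children of such a node each keep at least a quarter of its marks. So Lemma 18 gives $\kappa=O(1)$ and $\Lambda=O(1/\epsilon)$. ∎

### 3.4 Lower Bound in Terms of the Sparsity Exponent

*Proof of Theorem 2, part 1.* Let $\sigma=\sigma(\mathcal L)$ and $P=\{t+1:t\in\mathcal T\}$, so that every window starts at a mark. If an interval $I$ contains $q\ge1$ marks, they delimit $q-1$ consecutive blocks of total length at most $|I|$. Hence $q\le1+(2|I|)^{1-\sigma}\le3|I|^{1-\sigma}$.

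Take $F$ from Proposition 15. Let $G_2$ consist of every second element of $F$, let $G_1=[n]\setminus G_2$, and leave the other groups empty. Then $G_1$ contains one of any two consecutive timesteps.

Every window in the second collection meets $G_2$. Every window in the first collection meets $G_1$ or is a single element of $G_2$. By Lemma 14, and after adding all singletons to the family of $G_2$, the two groups guard all windows with load $O(1/\sigma)$ and share $1/42$. Lemma 11 completes the proof. ∎

### 3.5 Lower Bound in Terms of the Number of Groups

We now apply Proposition 15 repeatedly, each time inside the set produced by the previous application. Each new group multiplies the number of hard scales by a factor $K$. Each group takes part in at most two rounds, so the load does not grow with $d$.

*Proof of Theorem 2, part 2.* Let $K=\lceil(\log n/\log L)^{1/(d-1)}\rceil+1$ and $L_j=L^{K^{j-1}}$. Then $L_1=L$ and $L_d>n$.

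**The groups.** Start with $V_1=[n]$. For $j=1,\dots,d-1$, cut $V_j$ into *stretches* of $4L_{j+1}^2$ consecutive elements, of which the last may be incomplete. Number the elements of each stretch from 1, and mark those whose number is a multiple of $L_j$.

A stretch has at most $L_j^{4K}$ elements. So an interval $I$ of its numbering contains at most $1+|I|/L_j\le2|I|^{1-1/(4K)}$ marks. Apply Proposition 15 to each stretch with $\sigma=1/(4K)$, and let $F_j\subseteq V_j$ be the union of the resulting sets. Families in different stretches have disjoint supports, so combining them does not increase the load.

Let $V_{j+1}$ consist of every second element of $F_j$. The groups are
$$G_j=V_j\setminus V_{j+1}\quad(j<d),\qquad G_d=V_d .$$
Then $G_j$ contains one of any two consecutive elements of $V_j$. Consequently, $G_{j+1}$ contains one of any four consecutive elements of $F_j$.

**Every window is guarded by some $V_j$ or $F_j$.** A window shorter than $L$ contains between 1 and $Q$ elements of $\{t+1:t\in\mathcal T\}$. By Lemma 12, $V_1$ guards these windows with load $O(\log(2Q))$.

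For any other window $W$, let $j$ be the largest index with $|W\cap V_j|\ge L_j$. Then $j<d$. A complete stretch of $V_j$ contains at least $2L_{j+1}$ elements of $F_j$, and hence at least $L_{j+1}$ elements of $V_{j+1}$. So $W$ contains no complete stretch, and it meets at most two stretches of $V_j$.

- **Case 1: $W$ meets two stretches.** Then $W$ contains the first element of one or two stretches. By Lemma 12 in the numbering of $V_j$, the set $V_j$ guards all such windows with load $O(1)$.
- **Case 2: $W$ meets one stretch.** Then $W$ contains a mark of that stretch. By Proposition 15, each such window is assigned to $V_j$ or to $F_j$, with load $O(K)$. In the latter case it contains at least four elements of $F_j$.

**Passing to the groups.** Apply Lemma 14 to $G_j\subseteq V_j$ and to $G_{j+1}\subseteq F_j$. Every window assigned to $F_j$ meets $G_{j+1}$.

A window assigned to $V_j$ that misses $G_j$ contains exactly one element of $V_j$. Since $V_j=G_j\cup\dots\cup G_d$, it meets some group in exactly one element. We guard these windows by adding all singletons to the family of each group.

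The groups now guard all windows with load $O(K+\log(2Q))$ and share $1/42$. Lemma 11 gives the claim. ∎

Every instance satisfies the hypothesis of part 2 with $L=Q=2^{\lceil(\log n)^{1/d}\rceil}$. Therefore
$$\mathrm{OPT}_d(\mathcal L)=\Omega\big((\log n)^{-1/d}\big)\qquad\text{for every }\mathcal L.\tag{6}$$

## 4 An Average-Case Analysis

A random stopping time set is unlikely to have long gaps or large clusters. The first fact gives the upper bound, and the second gives the lower bound.

*Proof of Theorem 5.* We may assume that $n$ exceeds a large absolute constant.

**Upper bound.** We begin as in the average-case analysis of [LQ25]. Let $L_0=\lceil2\ln n/p\rceil$. By a union bound, with probability at least $1-1/n$, every $L_0$ consecutive integers in $\{0,\dots,n-1\}$ include a stopping time.

Put $k=\lfloor n/(2L_0)\rfloor-1$. Keep one stopping time from each interval $[2iL_0,(2i+1)L_0)$ with $0\le i\le k$, and ignore all others. This gives $k=n^{\Omega(1)}$ consecutive blocks with lengths between $L_0$ and $3L_0$. Theorem 1 bounds the error by
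$$O\left((\log n)^{-1/d}+\Big(\frac{\log(1/p)+\log\log n}{\log n}\Big)^{1/(d-1)}\right).$$
By (2) with $y=\log n$, this is $O(\Phi)$.

**Lower bound.** The first term of $\Phi$ is covered by (6). If $p>1/4$, the second term is at most a constant times the first.

Otherwise, let $r=\log n/\log(1/p)$, $L=\lfloor p^{-1/2}\rfloor\ge2$ and $Q=\lceil4r\rceil$. A given interval of length $L$ contains $Q$ or more stopping times with probability at most $(Lp)^Q\le p^{2r}=n^{-2}$. So part 2 of Theorem 2 applies with probability at least $1-1/n$. Since $\log n/\log L\le4r$ and $\log(2Q)=O(d\,r^{1/(d-1)})$, it gives an error of $\Omega(r^{-1/(d-1)}/d)$. ∎

## 5 Discussion

For one mean, [LQ25] shows that the error vanishes exactly when $\widetilde U\to\infty$. For any fixed number $d\ge2$ of groups, it vanishes exactly when $\sigma\to0$. The first condition asks for many roughly evenly spaced stopping times, however far apart they are. The second asks for long intervals $I$ that contain $|I|^{1-o(1)}$ stopping times.

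Our bounds for a general instance, $\Omega(\sigma)$ and $O(\sigma^{1/d})$, do not match. Corollary 3 shows that for $d=2$ no function of $\sigma$ alone can close the gap. A measure that determines $\mathrm{OPT}_d$ up to a constant would need more information, such as the scales at which the stopping times are sparse. We also leave open the correct dependence on $d$ in Theorem 5 and Corollary 6.

## References

- [BL20] A. Blum and T. Lykouris. Advancing subgroup fairness via sleeping experts. ITCS, 2020.
- [Buc93] S. M. Buckley. Summation conditions on weights. *Michigan Mathematical Journal*, 1993.
- [Dru13] A. Drucker. High-confidence predictions under adversarial uncertainty. *ACM Transactions on Computation Theory*, 2013.
- [EKPS00] W. Evans, C. Kenyon, Y. Peres and L. J. Schulman. Broadcasting on trees and the Ising model. *Annals of Applied Probability*, 2000.
- [FKP91] R. Fefferman, C. Kenig and J. Pipher. The theory of weights and the Dirichlet problem for elliptic equations. *Annals of Mathematics*, 1991.
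- [FKT17] U. Feige, T. Koren and M. Tennenholtz. Chasing ghosts: competing with stateful policies. *SIAM Journal on Computing*, 2017.
- [LM14] Y. Lima and C. G. Moreira. A Marstrand theorem for subsets of integers. *Combinatorics, Probability and Computing*, 2014.
- [LQ25] L. Liu and M. Qiao. Online prediction with limited selectivity. arXiv:2508.09592, 2025.
- [QV19] M. Qiao and G. Valiant. A theory of selective prediction. COLT, 2019.
- [QV21] M. Qiao and G. Valiant. Exponential weights algorithms for selective learning. COLT, 2021.
- [QW26] M. Qiao and K. Wu. Adversarially batched online learning. arXiv:2611.17500, 2026.
- [Vas26] A. V. Vasin. Carleson families of cubes related to porous sets. arXiv:2604.06964, 2026.

## A Proofs of Corollaries

### A.1 Proof of Corollary 3

The lower bound for the first term is (6). The second term is zero if $B=1$. For $B\ge2$, apply part 2 of Theorem 2 with $L=B$ and $Q=1$.

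If $B>\sqrt n$, the claimed rate is $\Omega(1)$, so the upper bound is trivial. Otherwise $\log m\ge\frac12\log n$, and Theorem 1 with $\bar l=l_{\min}=B$ gives
$$O\left((\log n)^{-1/d}+\big((1+\log B)/\log n\big)^{1/(d-1)}\right).$$
The added 1 contributes at most $(\log n)^{-1/(d-1)}\le(\log n)^{-1/d}$. ∎

### A.2 Proof of Corollary 4

By Theorems 1 and 2, the error tends to zero if and only if the sparsity exponent does.

Suppose that the dimension is 1, and fix $\delta\in(0,1)$. Some interval of length $L\ge2^{1/\delta}$ contains at least $L^{1-\delta}+1$ stopping times. For all large $n$, the instance then has at least $L^{1-\delta}$ consecutive blocks of total length at most $L$. Hence $\sigma\le2\delta$.

Suppose that the dimension is less than 1. Then there are $\delta>0$ and $L_0$ such that $|\mathcal T\cap I|\le|I|^{1-\delta}$ whenever $|I|\ge L_0$. Any $k$ consecutive blocks of total length $S$ give an interval of length $S$ with $k$ stopping times. So $k\le S^{1-\delta}$ if $S\ge L_0$, and $k\le S$ always. Hence $\sigma\ge\min\{\delta,1/\log(2L_0)\}$ for every $n$. ∎

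### A.3 Proof of Corollary 6

For the upper bounds, let $\mathsf{Predict}$ output the balanced average of the left child. On a regular candidate, Lemma 8 shows that both children meet the same groups. The squared error is then at most the largest squared error of a group, and the rest of Section 2 is unchanged.

All lower bounds pass through Lemma 11. The conditioning in its proof fixes the averages of all groups other than $G_i$. The coefficient of $\mu_i(W)$ in the balanced average is at least $1/d$, so the conditional variance decreases by a factor of at most $d^2$. ∎

## B Proofs for Section 3

### B.1 Proof of Lemma 12

For each interval $W$ in question, put a longest dyadic subinterval $D$ of $W$ into $\mathcal F$. Then $|D|>|W|/4$, which gives the required share. The interval $D$ contains at most $Q$ elements of $P$, and it lies within distance $4|D|$ of one.

Dyadic intervals are nested or disjoint. By passing to the maximal members inside a given interval, it suffices to check the load condition for $I\in\mathcal F$.

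A member $D\subseteq I$ of length $2^k$ lies within distance $4\cdot2^k$ of an element of $P\cap I$ or of an endpoint of $I$. There are at most $Q+2$ such points. So the members of length $2^k$ inside $I$ have total length at most $\min\{|I|,O(Q)2^k\}$. Summing over all $k$ with $2^k\le|I|$ gives $O(\log(2Q))\,|I|$. ∎

### B.2 Proof of Lemma 13

For $v\in\mathcal S$, let $X,Y,Z$ be the intersections of $G$ with its three children, in order. Let $\mathcal F_v$ consist of the suffixes of $X$, the prefixes and suffixes of $Y$, and the prefixes of $Z$, restricted to sizes that are powers of two. Put $\mathcal F=\bigcup_{v\in\mathcal S}\mathcal F_v$.

**Share.** If $v$ is the smallest node that encloses $W$, then $W$ meets at least two children of $v$. So $W\cap G$ is the union of a suffix of $X$, a prefix or suffix of $Y$, and a prefix of $Z$, some possibly empty. The largest part has at least a third of the elements. It contains a member of $\mathcal F_v$ of at least half its size.

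**Load.** Fix a $G$-segment $I$. Say that $v\in\mathcal S$ *contributes* if $I$ contains a member of $\mathcal F_v$. By summing geometric series, these members have total size at most $4|I\cap v|$.

First consider the contributing nodes with $|G\cap v|\le\kappa|I|$. Their intersections with $G$ all lie in one $G$-segment of size at most $(2\kappa+1)|I|$. The maximal such nodes are disjoint. Applying the second hypothesis to them bounds the total contribution by $4\Lambda(2\kappa+1)|I|$.

Now let $v$ contribute with $|G\cap v|>\kappa|I|$, so that $|X|>|I|$ and $|Z|>|I|$. The segment $I$ contains the last element of $X$, an end of $Y$, or the first element of $Z$. It is too short to also contain the first element of $X$ or the last element of $Z$. So $I$ lies inside $G\cap v$ and avoids both of its ends.

There is at most one such node. Two of them would be nested, with the smaller one, $v'$, inside a child $u$ of the larger one, $v$. Since $I\subseteq u$ and $v$ contributes, $I$ contains an end of $G\cap u$. That element is also an end of $G\cap v'$, a contradiction.

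This one node contributes at most $4|I|$, so the load is $O(\kappa\Lambda)$. ∎

### B.3 Proof of Lemma 14

Let $\mathcal F$ be the family for $V$. For $G$, take all nonempty sets $J\cap G$ with $J\in\mathcal F$, together with all singletons of $G$. Every $V$-segment $J$ satisfies $|J|\le4|J\cap G|+3$.

**Share.** Let $W\in\mathcal W$ meet $G$, and let $J\in\mathcal F$ lie inside $W$ with $|J|\ge|W\cap V|/6$. If $J$ meets $G$, then $|J\cap G|\ge|J|/7\ge|W\cap G|/42$. Otherwise $|J|\le3$, so $|W\cap G|\le18$, and a singleton suffices.

**Load.** For a $G$-segment $I$, let $I'$ be the largest $V$-segment with $I'\cap G=I$. Then $|I'|\le7|I|$. Every $J\in\mathcal F$ with $\emptyset\ne J\cap G\subseteq I$ lies in $I'$. These sets contribute at most $7\Lambda|I|$, and the singletons contribute at most $|I|$. ∎
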